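# How Many Prices Must the Data Cover? Logarithmic Coverage for Offline Markov Exchange Economies with Finite Utility Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the data needed for offline learning in the Markov exchange economy of Liu et al. (2022). Their guarantee assumes that the dataset covers the agents' best responses to every price system in the policy class. We determine how many of these price systems can be dropped.

Consider $N$ agents with positive endowments, $L$ goods, and exactly reported concave utilities from a finite class $\mathcal U$. It suffices to cover best responses to $1+N(L+1)\ln|\mathcal U|$ suitably chosen prices at each logged state. Given a finite class of transition kernels and coverage of the planner's optimal policies, the suboptimality after $K$ episodes then decays as $K^{-1/2}$.

The logarithm is necessary in the worst case, already with two agents and two goods, and even when the covered prices are chosen with full knowledge of the economy. For $L\ge4$ goods and $3(L-1)$ agents, guaranteeing accuracy $\varepsilon$ for all concave, monotone, 1-Lipschitz utilities requires best responses to $\Omega_L(\varepsilon^{-(L-2)/2})$ prices. Both lower bounds hold for arbitrarily large datasets.

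## 1. Introduction

A platform that allocates shared resources often has to choose its next policy from old logs. The administrator of a compute cluster, for example, has records of the bundles that users received and the ratings they gave. From these records she must find prices at which the market clears, and a regulatory policy with high welfare.

Liu et al. (2022) formalize this task as a Markov exchange economy (MEE). Their offline guarantee (Theorem 4.4) rests on a coverage condition (Assumption 4.3), which requires the logs to contain the agents' best response to every price system in the policy class. This is demanding. At the initial state, a finite coefficient $C^\star_\rho$ forces each such allocation to have probability at least $1/C^\star_\rho$. If all prices are allowed and demand takes infinitely many values, no dataset qualifies.

In a Markov decision process, by contrast, it is enough to cover one optimal policy (Jin et al., 2021). This suggests the following question.

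*To how many prices must the data contain best responses before a competitive equilibrium can be learned?*

The difficulty is that a logged bundle carries no mark saying that it was a best response. It shows that some utility level is attainable, but not that a higher level is unaffordable. The logs may also contain other bundles that imitate an equilibrium, and a learner must not be misled by them. A lower bound faces a different obstacle. The covered prices may depend on the true economy, so lower bounds for searching an unknown economy do not apply.

**Contributions.** We prove three results for concave utilities and positive endowments.

1. For a finite class $\mathcal U$, best responses to $1+N(L+1)\ln|\mathcal U|$ prices per logged state suffice (Theorem 3.3). The learner returns an exact equilibrium outside a set of states of probability $O(1/K)$. With a finite transition class and coverage of the planner's optimal policies, its suboptimality is $O(K^{-1/2})$.
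2. For two agents and two goods, there are classes for which any choice of prices needs $\Omega(\log|\mathcal U|)$ of them (Theorem 4.2). The dependence on $|\mathcal U|$ in the first result is therefore optimal.
3. For $L\ge4$ goods and $3(L-1)$ agents, any choice of $m$ prices leaves a worst-case error of $\Omega_L(m^{-2/(L-2)})$ over monotone 1-Lipschitz utilities (Theorem 4.3).

### 1.1. Related Work

**Offline equilibrium learning.** Guo et al. (2021) introduced the learning of competitive equilibria from utility feedback. The only offline guarantee for MEEs that we know is that of Liu et al. (2022). For zero-sum Markov games, Cui & Du (2022) and Zhong et al. (2022) show that covering an equilibrium is insufficient, while covering all its unilateral deviations suffices. Zhang et al. (2023) give an instance-dependent relaxation. Cui & Du prove that their condition is minimal under inclusion, and note that other minimal conditions may exist. Our lower bounds apply to every best-response condition of a given size.

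**Teaching.** A coverage condition resembles a teaching set that must survive the addition of further examples (Goldman & Mathias, 1996). From that paper we take the idea of teaching with the transcript of a query algorithm. We also use the non-clashing property (Kuzmin & Warmuth, 2007) and the average-degree argument of Kirkpatrick et al. (2019). Here, however, only best responses may serve as examples, and the learner needs only an equilibrium.

Our price selection combines halving (Littlestone, 1988) with the centerpoint argument (Rado, 1946). The estimator uses a tournament in the style of Yatracos (1985) and the pessimistic planning of Uehara & Sun (2021).

**Fixed points.** Realizing a vector field as an excess demand goes back to Sonnenschein, Mantel and Debreu (see Debreu, 1974). Encoding paths in vector fields underlies the query lower bounds of Hirsch et al. (1989) and Chen & Teng (2007). Papadimitriou & Yannakakis (2010) prove related limits for price adjustment. Those results concern algorithms that must discover the instance. To defeat a rule that already knows it, we route many paths through the switching network of Clos (1953).

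**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\mathbf e_j$ for a unit vector, and $\Delta$ for the price simplex.

## 2. Preliminaries

### 2.1. Markov Exchange Economy

An MEE has a countable state space $\mathcal S$, a finite set $\mathcal B$ of planner actions, a horizon $H$ and a fixed initial state. A state $s$ specifies an endowment $e^{(i)}(s)$ for each agent $i\in[N]$. At step $h$, agent $i$ receives a bundle $x^{(i)}\in[0,1]^L$ and obtains utility $u_h^{(i)}(s,x^{(i)})\in[0,1]$. The planner picks $b\in\mathcal B$, and the next state is drawn from $P_h(\cdot\mid s,b)$. We call $\mathbf u_h=(u_h^{(i)})_{i\in[N]}$ a *profile*.

**Assumption 2.1.** There are known finite classes $\mathcal U$ and $\mathcal P$ with $u_h^{(i)}\in\mathcal U$ and $P_h\in\mathcal P$. For every $u\in\mathcal U$ and every $s$, the function $u(s,\cdot)$ is continuous and concave. All endowments lie in $(0,1]^L$.

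A bundle $y$ is *affordable* for agent $i$ at $p\in\Delta$ if $p\cdot y\le p\cdot e^{(i)}(s)$. Her *best responses* are the affordable maximizers of $u(s,\cdot)$, and they form a set $D^{(i)}(u,s,p)$.

A pair $(x,p)$ is *admissible* if each $x^{(i)}$ is affordable and $\sum_ix^{(i)}\le\sum_ie^{(i)}(s)$. Its *gap* is

$$\sum_{i=1}^N\Big(\max_{y\text{ affordable for }i}u^{(i)}(s,y)-u^{(i)}(s,x^{(i)})\Big).$$

A *competitive equilibrium* (CE) is an admissible pair with gap zero.

An agents' policy $\nu$ chooses an admissible pair at each step and state. Let $\nu^\star(\nu)$ keep its prices and replace its bundles by best responses. For a planner's policy $\pi$, let $W(\pi,\nu)$ be the expected sum of all utilities over the episode. Fix a planner's policy $\pi^\dagger(\nu)$ that is optimal against $\nu^\star(\nu)$. The criterion of Liu et al. (2022) is

$$\mathrm{SubOpt}(\pi,\nu)=W(\pi^\dagger(\nu),\nu^\star(\nu))-W(\pi,\nu).$$

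For $H=1$ it equals the gap.

### 2.2. Offline Data and Coverage Rules

The dataset consists of $K$ i.i.d. trajectories of states, allocations, planner actions and exact utility values. Let $\rho_h$ be the law of $(s_h,x_h,b_h)$. As in Liu et al. (2022), logged allocations need not satisfy the resource constraint, which best responses to non-equilibrium prices typically violate.

**Definition 2.2 (Coverage Rule).** A *coverage rule of size $m$* assigns to every profile $\mathbf u\in\mathcal U^N$ and state $s$ a nonempty set $T(\mathbf u,s)$ of at most $m$ allocations. Each allocation consists of best responses of the $N$ agents to one price. The data *cover $T$ with constant $C_{\rm A}$* if

$$\rho_h\big(x^{(i)}=y^{(i)}\mid s\big)\ge 1/C_{\rm A}$$

for all $h$ and $i$, all $s$ with $\rho_h(s)>0$, and all $y\in T(\mathbf u_h,s)$.

A rule thus selects $m$ best-response policies, and the selection may depend arbitrarily on the true utilities. The learner knows the map $T$, but not which logged allocations belong to $T(\mathbf u_h,s)$. Covering an equilibrium alone is a rule of size one.

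Two profiles *agree on* an allocation $y$ at $s$ if they give $y^{(i)}$ the same utility for every $i$.

## 3. Offline Learning Algorithm

### 3.1. Setup and Learning Objective

We seek a small rule under which SubOpt tends to zero. For the planner we keep the coefficient of Liu et al. (2022), restricted to states and planner actions:

$$C_{\rm P}=\sup_\nu\max_h\ \sum_{s,b}\frac{d_h^{\pi^\dagger(\nu)}(s,b)^2}{\rho_h(s,b)}.$$

Here $d_h^\pi$ is the law of $(s_h,b_h)$ under $\pi$, and $0/0=0$.

### 3.2. Algorithm: Price Selection and Pessimistic Planning

**Price selection.** Fix a state. Call a subset $S$ of a finite set $\mathcal W$ *large* if $|S|>\frac{L}{L+1}|\mathcal W|$.

**Lemma 3.1 (Central Pair).** *For any nonempty $\mathcal W_1,\dots,\mathcal W_N\subseteq\mathcal U$, there is an admissible pair $(x,p)$ such that*

$$x^{(i)}\in\mathrm{conv}\bigcup_{u\in S}D^{(i)}(u,s,p)\quad\text{for all } i \text{ and all large } S\subseteq\mathcal W_i.$$

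Fix one such *central pair* for each $(s,\mathcal W_1,\dots,\mathcal W_N)$.

> **Algorithm 1: Price selection for a profile $\mathbf u$ at a state $s$**
>
> Start with $\mathcal W_i=\mathcal U$ for all $i$, and repeat:
> 1. Take the central pair $(x,p)$.
> 2. Let $y^{(i)}$ be the point of $D^{(i)}(u^{(i)},s,p)$ nearest to $x^{(i)}$ in Euclidean distance. Add $y$ to $T^\star(\mathbf u,s)$.
> 3. If $y=x$, stop and set $\mathrm{CE}^\star(\mathbf u,s)=(x,p)$.
> 4. Otherwise, keep in each $\mathcal W_i$ only those $u$ for which $y^{(i)}$ is the point of $D^{(i)}(u,s,p)$ nearest to $x^{(i)}$.

**Lemma 3.2 (Size and Consistency).** *The rule $T^\star$ has size at most $1+N(L+1)\ln|\mathcal U|$. The pair $\mathrm{CE}^\star(\mathbf u,s)$ is a CE for $\mathbf u$, and its allocation lies in $T^\star(\mathbf u,s)$. If $\mathbf u$ and $\mathbf u'$ agree on $T^\star(\mathbf u,s)\cup T^\star(\mathbf u',s)$, then $\mathrm{CE}^\star(\mathbf u,s)=\mathrm{CE}^\star(\mathbf u',s)$.*

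**Estimation and planning.** Let $E(\mathbf u,\mathbf u')$ be the set of states $s$ at which the two profiles disagree on some allocation in $T^\star(\mathbf u,s)$. Let $\widehat\rho_h$ be the empirical law of $s_h$, and put

$$\iota_{\mathcal U}=\ln(6H|\mathcal U|^{2N}/\delta),\qquad \iota_{\mathcal P}=\ln(4H|\mathcal P|/\delta).$$

The learner selects a profile whose own listed allocations are rarely disputed by any profile that fits the data.

> **Algorithm 2: Offline learning**
>
> 1. Let $\mathcal V_h$ be the set of profiles that reproduce all utilities logged at step $h$.
> 2. For $h<H$, let $\mathcal P_h$ be the set of kernels whose log-likelihood at step $h$ is within $\iota_{\mathcal P}$ of the maximum.
> 3. Choose $\widehat{\mathbf u}_h\in\arg\min_{\mathbf u\in\mathcal V_h}\max_{\mathbf u'\in\mathcal V_h}\widehat\rho_h(E(\mathbf u,\mathbf u'))$, and set $\widehat\nu_h(s)=\mathrm{CE}^\star(\widehat{\mathbf u}_h,s)$.
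> 4. Choose $\widehat\pi$ to maximize $\min W_{\mathbf u',P'}(\pi,\widehat\nu)$. The minimum is over $\mathbf u'_h\in\mathcal V_h$ and $P_h'\in\mathcal P_h$, and $W_{\mathbf u',P'}$ is welfare in that model.

The maximum in Step 4 exists because the objective is continuous on the compact product space of deterministic policies.

### 3.3. Main Theoretical Results for Offline Learning

**Theorem 3.3 (Logarithmically Many Prices Suffice).** *Suppose Assumption 2.1 holds and the data cover $T^\star$ with constant $C_{\rm A}$. With probability at least $1-\delta$, both of the following hold.*

*(i) For each $h$, the pair $\widehat\nu_h(s)$ is an exact CE outside a set of states of $\rho_h$-probability at most $9C_{\rm A}\iota_{\mathcal U}/K$.*

*(ii) The suboptimality satisfies*

$$\mathrm{SubOpt}(\widehat\pi,\widehat\nu)\le NH\sqrt{\frac{10\,C_{\rm P}C_{\rm A}\iota_{\mathcal U}}{K}}+NH^2\sqrt{\frac{3\,C_{\rm P}\iota_{\mathcal P}}{K}}.$$

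The proofs are in Appendix A. In every economy, logging uniformly over $T^\star(\mathbf u_h,s)$ gives $C_{\rm A}\le1+N(L+1)\ln|\mathcal U|$. Mixing in an equal amount of arbitrary other allocations at most doubles this bound.

## 4. Lower Bounds

### 4.1. Setup and Objective

The lower bounds need only one state and $H=1$, so we omit $s$ and $h$.

**Definition 4.1 (Hard Class).** A class $\mathcal U$, with given endowments, is *$(m,\varepsilon)$-hard* if for every rule $T$ of size $m$ there are two profiles and one logging distribution such that:

- the distribution covers $T$ with constant $2m$ under both profiles;
- for every $K$ and every randomized learner, the expected suboptimality is at least $\varepsilon$ under one of the two profiles.

### 4.2. Main Theoretical Results for Lower Bounds

**Theorem 4.2 (Logarithmically Many Prices Are Necessary).** *Let $N=L=2$. For every $m\ge1$ there is an $(m,c\cdot50^{-4m})$-hard class of nondecreasing utilities that satisfies Assumption 2.1 and has $|\mathcal U|\le2^{4m+2}$. Here $c>0$ is an absolute constant.*

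Consider one-state markets with $N=L=2$, and the smallest size of a rule under which the error can be driven to zero. By Theorems 3.3 and 4.2, its worst case over classes of size at most $U$ lies between $\frac14\log_2U-\frac12$ and $6\ln U+1$.

The error in Theorem 4.2 is exponentially small in $m$. With more goods it is only polynomially small.

**Theorem 4.3 (Dependence on Accuracy).** *Let $L\ge4$ and $N=3(L-1)$. There are constants $c_L,C_L>0$ such that, for every $m\ge1$, some class of nondecreasing 1-Lipschitz utilities satisfying Assumption 2.1 is $(m,c_Lm^{-2/(L-2)})$-hard and has $\ln|\mathcal U|\le C_Lm\ln(2m)$.*

A rule for all concave, nondecreasing, 1-Lipschitz utilities restricts to a rule for this class. To guarantee error below $\varepsilon$, it must therefore have size $\Omega_L(\varepsilon^{-(L-2)/2})$.

Both theorems rest on the following reduction.

**Lemma 4.4 (Clash).** *Suppose that for every rule $T$ of size $m$ there are profiles $\mathbf u,\mathbf u'$ that agree on $T(\mathbf u)\cup T(\mathbf u')$, and no admissible pair has gap below $2\varepsilon$ under both. Then $\mathcal U$ is $(m,\varepsilon)$-hard.*

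*Proof.* Log uniformly from $T(\mathbf u)\cup T(\mathbf u')$. The data, and hence the learner's output, have the same law under both profiles. The two gaps of any output sum to at least $2\varepsilon$. ∎

In each construction, every economy has many neighbors with different equilibria. The best responses that distinguish it from these neighbors lie in many disjoint regions, and $m$ prices cannot reach enough of them. Appendices B and C give the details.

## 5. Discussions and Conclusions

For finite classes of concave utilities, coverage of all best responses can be replaced by coverage of logarithmically many, and no smaller order in $|\mathcal U|$ works in general.

The results have limits. Theorem 3.3 assumes exact reports and makes no claim about computation. It asks for its few bundles at every logged state, whereas Liu et al. (2022) ask for all best responses along the planner's optimal trajectories. With several states, the two conditions are therefore not nested. The lower bounds concern coverage of best responses, and do not exclude smaller designs that use other bundles. We have not shown that the factor $N(L+1)$ or the exponent $(L-2)/2$ is optimal.

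## References

Chen, X. and Teng, S.-H. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088, 2007.

Clos, C. A study of non-blocking switching networks. *Bell System Technical Journal*, 1953.

Cui, Q. and Du, S. S. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522, 2022.

Debreu, G. *Theory of Value*. Wiley, 1959.

Debreu, G. Excess demand functions. *Journal of Mathematical Economics*, 1974.

Goldman, S. A. and Mathias, H. D. Teaching a smarter learner. *Journal of Computer and System Sciences*, 1996.

Guo, W., Kandasamy, K., Gonzalez, J. E., Jordan, M. I., and Stoica, I. Learning competitive equilibria in exchange economies with bandit feedback. arXiv:2106.06616, 2021.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

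Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? In *ICML*, 2021.

Kirkpatrick, D., Simon, H. U., and Zilles, S. Optimal collusion-free teaching. arXiv:1903.04012, 2019.

Kuzmin, D. and Warmuth, M. K. Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, 2007.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

Liu, Z., Lu, M., Wang, Z., Jordan, M. I., and Yang, Z. Welfare maximization in competitive equilibrium: Reinforcement learning for Markov exchange economy. In *ICML*, 2022.

Papadimitriou, C. H. and Yannakakis, M. An impossibility theorem for price-adjustment mechanisms. *PNAS*, 2010.

Rado, R. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

Uehara, M. and Sun, W. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

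Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Zhang, Y., Bai, Y., and Jiang, N. Offline learning in Markov games with general function approximation. arXiv:2302.02571, 2023.

Zhong, H., Xiong, W., Tan, J., Wang, L., Zhang, T., Wang, Z., and Yang, Z. Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. arXiv:2202.07511, 2022.

## A. Proofs for the Learning Algorithm: Section 3

### A.1. Proof of Lemma 3.1

We use the Gale–Nikaido–Debreu lemma (Debreu, 1959, Section 5.6). Let $Z$ be a bounded correspondence from $\Delta$ to $\mathbb R^L$ with closed graph and nonempty convex values, and suppose $p\cdot z\le0$ for all $z\in Z(p)$. Then some $Z(p)$ contains a vector $z\le0$.

Endowments are positive, so the budget correspondences are continuous. By concavity and Berge's maximum theorem, $p\mapsto D^{(i)}(u,s,p)$ has closed graph and nonempty compact convex values. Define

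$$M_i(p)=\bigcap_{S\subseteq\mathcal W_i\text{ large}}\mathrm{conv}\bigcup_{u\in S}D^{(i)}(u,s,p).$$

Any $L+1$ large sets have a common member, so $M_i(p)$ is nonempty by Helly's theorem. It is convex and consists of affordable bundles. Its graph is closed, since finite unions, convex hulls and intersections preserve this property for bounded correspondences. Now apply the lemma to $Z(p)=\sum_i(M_i(p)-e^{(i)}(s))$. ∎

### A.2. Proof of Lemma 3.2

Suppose $y^{(i)}\ne x^{(i)}$ in some round. Every $u$ kept in $\mathcal W_i$ has all its best responses in the half-space

$$\{z:(z-y^{(i)})\cdot(y^{(i)}-x^{(i)})\ge0\},$$

which excludes $x^{(i)}$. By Lemma 3.1 the kept set is not large.

Each nonfinal round thus multiplies $\prod_i|\mathcal W_i|$ by at most $L/(L+1)\le e^{-1/(L+1)}$. The utility $u^{(i)}$ is never removed from $\mathcal W_i$, which gives the size bound. In the final round $y=x$, so $(x,p)$ is a CE.

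For the last claim, suppose the runs for $\mathbf u$ and $\mathbf u'$ enter a round with the same sets $\mathcal W_i$. They then use the same pair $(x,p)$. Fix an agent, and omit her index and the state. Let $y$ and $y'$ be her nearest best responses in the two runs. Both are affordable, so agreement gives

$$u(y)\ge u(y')=u'(y')\ge u'(y)=u(y).$$

Hence both bundles are best responses for both utilities. They are then equally close to $x$, and uniqueness of the nearest point gives $y=y'$. By induction the two runs coincide. ∎

### A.3. Proof of Theorem 3.3

**Utility estimation.** A profile that mispredicts a logged sample with probability above $\iota_{\mathcal U}/K$ lies in $\mathcal V_h$ with probability at most $e^{-\iota_{\mathcal U}}$. For a fixed set $E$ of states, Markov's inequality applied to $\exp(\pm K\widehat\rho_h(E))$ shows that each of

$$\widehat\rho_h(E)\le2\rho_h(E)+\iota_{\mathcal U}/K,\qquad \rho_h(E)\le2\widehat\rho_h(E)+2\iota_{\mathcal U}/K\tag{1}$$

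fails with probability at most $e^{-\iota_{\mathcal U}}$. Take a union bound over steps, profiles and the sets $E(\mathbf u,\mathbf u')$. With probability at least $1-\delta/2$, none of these failures occurs.

At a state in $E(\mathbf u_h,\mathbf u')$, coverage makes $\mathbf u'$ mispredict with conditional probability at least $1/C_{\rm A}$. Therefore

$$\rho_h(E(\mathbf u_h,\mathbf u'))\le C_{\rm A}\iota_{\mathcal U}/K\qquad\text{for all }\mathbf u'\in\mathcal V_h.\tag{2}$$

By (1), the objective in Step 3 is at most $3C_{\rm A}\iota_{\mathcal U}/K$ at $\mathbf u_h\in\mathcal V_h$, and hence at $\widehat{\mathbf u}_h$. Applying (1) again gives $\rho_h(E(\widehat{\mathbf u}_h,\mathbf u_h))\le8C_{\rm A}\iota_{\mathcal U}/K$.

The set $B_h=E(\mathbf u_h,\widehat{\mathbf u}_h)\cup E(\widehat{\mathbf u}_h,\mathbf u_h)$ thus has probability at most $9C_{\rm A}\iota_{\mathcal U}/K$. Outside it, Lemma 3.2 gives $\widehat\nu_h(s)=\mathrm{CE}^\star(\mathbf u_h,s)$. This proves (i).

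**Transition estimation.** Let $\Lambda(P')$ be the log-likelihood of $P'$ minus that of $P_h$, and set

$$\alpha(P')=\mathbb E_{\rho_h}\Big[1-\sum_{s'}\sqrt{P'(s'\mid s,b)P_h(s'\mid s,b)}\Big].$$

Then $\mathbb Ee^{\Lambda(P')}\le1$ and $\mathbb Ee^{\Lambda(P')/2}\le e^{-K\alpha(P')}$. By Markov's inequality, with probability at least $1-\delta/2$, all $h$ and $P'$ satisfy

$$\Lambda(P')\le\iota_{\mathcal P},\qquad \Lambda(P')/2\le\iota_{\mathcal P}-K\alpha(P').$$

The first inequality gives $P_h\in\mathcal P_h$. For $P'\in\mathcal P_h$ we have $\Lambda(P')\ge-\iota_{\mathcal P}$, so the second gives

$$\mathbb E_{\rho_h}\mathrm{TV}(P',P_h)^2\le2\alpha(P')\le3\iota_{\mathcal P}/K.\tag{3}$$

**Planning.** Write $\pi^\dagger=\pi^\dagger(\widehat\nu)$, and let $(\mathbf u',P')$ attain the minimum in Step 4 for $\pi^\dagger$. The true model is a candidate in that minimum, so $W(\widehat\pi,\widehat\nu)\ge W_{\mathbf u',P'}(\pi^\dagger,\widehat\nu)$.

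Let $B_h'=B_h\cup E(\mathbf u_h,\mathbf u_h')$. Outside $B_h'$, the pair $\widehat\nu_h(s)$ is a true CE and $\mathbf u_h'$ evaluates its allocation correctly. Telescoping over the transitions gives

$$\mathrm{SubOpt}(\widehat\pi,\widehat\nu)\le N\sum_{h}d_h^{\pi^\dagger}(B_h')+NH\sum_{h<H}\mathbb E_{d_h^{\pi^\dagger}}\mathrm{TV}(P_h',P_h).$$

By (2), $\rho_h(B'_h)\le10C_{\rm A}\iota_{\mathcal U}/K$. Cauchy–Schwarz gives $\mathbb E_{d_h^{\pi^\dagger}}f\le(C_{\rm P}\mathbb E_{\rho_h}f^2)^{1/2}$ for every bounded $f$. Together with (3), this proves (ii). ∎

## B. Proof of Theorem 4.2

### B.1. Construction

Let $\ell=4m+1$. Put $I_\emptyset=[0,1]$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the closed second and fourth fifths of $I_v$.

Fix two smooth functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes outside $(-1,2)$;
- $S$ takes values in $[-1,1]$, equals $-1$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.

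Let $\psi_v$ and $S_v$ be their compositions with the increasing affine map that takes $I_v$ onto $[0,1]$. Then $\psi_v$ vanishes on the sibling of $I_v$ and outside its parent.

Let $\gamma(a)=(3a-a^2)/2$ on $[0,1]$, continued by its tangent lines. For $\omega\in\{0,1\}^\ell$, let $\omega|j$ be the prefix of length $j$, and let $\omega^j$ be that prefix with its last digit flipped. Define

$$k_\omega=\gamma+\kappa\sum_{j=1}^\ell50^{-j}\psi_{\omega^j},\qquad g_\omega=k_\omega+\varepsilon_0S_\omega,\qquad\varepsilon_0=\tfrac\kappa4\,50^{-\ell}.$$

The first two derivatives of the added terms are $O(\kappa)$ and vanish outside $[0,1]$. For a small absolute constant $\kappa\le1$, both functions are therefore concave, with slopes in $[1/4,2]$.

By a common shift and scaling, identify each consumption set with $[-1,2]^2$. This does not affect budgets or feasibility. Give the agents the interior endowments $(1,0)$ and $(0,1)$, and the utilities

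$$u^{(1)}_\omega(a,b)=\min\{b,g_\omega(a)\},\qquad u_\omega^{(2)}(1-a,1-b)=1-\max\{a,k_\omega^{-1}(b)\}.$$

They are concave and nondecreasing. Their values lie in $[-2,2]$, so normalizing them to $[0,1]$ only divides gaps by four. There are at most $2^{\ell+1}$ of them. We describe either agent's bundle by the point $(a,b)$ above, so that both endowments correspond to $(1,0)$.

### B.2. Every Rule Has a Clash

Let $\omega'$ differ from $\omega$ only in digit $j$, and put $J_j(\omega)=I_{\omega|j-1}\setminus I_{\omega|j}$. We claim that

$$g_{\omega'}\ge g_\omega\quad\text{and}\quad k_{\omega'}\ge k_\omega\qquad\text{outside }J_j(\omega).\tag{4}$$

Outside $I_{\omega|j-1}$, both are equalities. On $I_{\omega|j}$ we have

$$k_{\omega'}-k_\omega\ge\kappa\Big(50^{-j}-\sum_{i>j}50^{-i}\Big)\ge2\varepsilon_0,$$

which gives both inequalities.

Let $(a,b)$ be a best response of agent 1 under $\omega$, at any price. Then $a\ge1$ or $b\le g_\omega(a)$, since otherwise a small move toward $(1,0)$ would be affordable and better. If $a\ge1$, its utility does not depend on $\omega$. If $b\le g_\omega(a)$ and $a\notin J_j(\omega)$, then by (4) its utility is $b$ under both $\omega$ and $\omega'$.

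By the same argument, a best response of agent 2 has $b\le0$ or $b\le k_\omega(a)$. If $b\le0$, its utility does not depend on $\omega$. If $b\le k_\omega(a)$ and $a\notin J_j(\omega)$, its utility is $1-a$ under both words.

A rule lists at most $2m$ bundles for $\omega$, and the sets $J_1(\omega),\dots,J_\ell(\omega)$ are disjoint. Choose $\omega$ and $j$ uniformly. The two profiles disagree on $T(\mathbf u_\omega)$ with probability at most $2m/\ell$. By symmetry the same holds for $T(\mathbf u_{\omega'})$. Since $4m<\ell$, some pair agrees on both sets.

### B.3. Different Words Have No Common Approximate Equilibrium

Fix $\omega$ and drop the subscript. Consider an admissible pair with gap $\varepsilon<\varepsilon_0/35$, whose bundles are described by $(a_1,b_1)$ and $(a_2,b_2)$. Feasibility means $a_1\le a_2$ and $b_1\le b_2$.

The budget line passes through $(1,0)$. It meets the graph of $g$ at $(\alpha,g(\alpha))$ and the graph of $k$ at $(\alpha',k(\alpha'))$, with $\alpha,\alpha'\in[0,1]$. Agent 1 can afford the first point and agent 2 the second. The slope bounds give

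$$\alpha-4\varepsilon\le a_1\le a_2\le\alpha'+\varepsilon,\qquad g(\alpha)-\varepsilon\le b_1\le b_2\le k(\alpha')+2\varepsilon.\tag{5}$$

Suppose $\alpha$ lies to the right of $I_\omega$. Then $g(\alpha)=k(\alpha)+\varepsilon_0\ge1/5$, and (5) gives $\alpha'-\alpha\ge(\varepsilon_0-3\varepsilon)/2>0$. The budget line has slope $-g(\alpha)/(1-\alpha)\le-1/5$. Hence

$$3\varepsilon\ge g(\alpha)-k(\alpha')\ge(\varepsilon_0-3\varepsilon)/10,$$

a contradiction.

Suppose $\alpha$ lies to the left of $I_\omega$. Then $\alpha\le4/5$, so the budget line has slope in $[-5,0]$. Since $\alpha-\alpha'\le5\varepsilon$, we get $k(\alpha')-g(\alpha)\le25\varepsilon$. But also

$$k(\alpha')\ge k(\alpha)-10\varepsilon=g(\alpha)+\varepsilon_0-10\varepsilon,$$

again a contradiction.

Thus $\alpha\in I_\omega$. If $\alpha'>\alpha$, then $k(\alpha')\le g(\alpha)\le k(\alpha)+\varepsilon_0$, so $\alpha'\le\alpha+4\varepsilon_0$. By (5), $a_1$ is within $5\varepsilon_0$ of $I_\omega$. The intervals of distinct words are at distance at least $5^{-\ell}>10\varepsilon_0$. No admissible pair therefore has gap below $\varepsilon_0/35$ for two words, and Lemma 4.4 finishes the proof. ∎

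## C. Proof of Theorem 4.3

Put $d=L-1\ge3$. Let $r$ be the least integer with $n:=r^{d-1}\ge4dm+2$, and let $R=4dr$. All implicit constants in this appendix depend only on $d$.

We first build many ways to connect $n$ inputs to $n-1$ outputs by disjoint paths. Each leaves one input idle. We then turn each of them into an economy whose equilibrium prices identify the idle input.

### C.1. A Switching Network

Inputs $a=(a_2,\dots,a_d)$ and outputs $c=(c_2,\dots,c_d)$ range over $\{0,\dots,r-1\}^{d-1}$. A *route* is a triple $(a,z,c)$ with $z\in\{0,\dots,R-1\}^{d-1}$. It uses the $2d-1$ axis-parallel lines

$$\lambda_j=(z_1,\dots,z_{j-1},*,a_{j+1},\dots,a_d),\qquad\lambda_{2d-j}=(z_1,\dots,z_{j-1},*,c_{j+1},\dots,c_d),$$

for $j\in[d]$, where $*$ marks the free coordinate. Two routes are *compatible* if their $t$-th lines differ for every $t$.

**Lemma C.1 (Routing, after Clos).** *Consider pairwise compatible routes that use neither input $a$ nor output $c$. At least $R^{d-1}/2$ routes from $a$ to $c$ are compatible with all of them.*

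*Proof.* The lines $\lambda_1$ and $\lambda_{2d-1}$ are unused at their stages. Suppose $z_1,\dots,z_{j-1}$ have been chosen so that $\lambda_j$ and $\lambda_{2d-j}$ are unused.

A route that blocks a value of $z_j$ at stage $j+1$ shares $z_1,\dots,z_{j-1}$ and $a_{j+2},\dots,a_d$ with ours. Such routes have distinct $j$-th lines, and hence distinct input coordinates $a_{j+1}$. There are thus at most $r$ of them. Likewise, at most $r$ values are blocked at stage $2d-j-1$. This leaves at least $(R-2r)^{d-1}\ge R^{d-1}/2$ choices of $z$. ∎

Let $\mathcal F$ be the family of sets of $n-1$ pairwise compatible routes that use every output except $0$. By Lemma C.1 it is nonempty, and $|\mathcal F|\le(nR^{d-1})^n$. Each $F\in\mathcal F$ leaves exactly one input $a(F)$ idle.

We now draw each route as a lattice path. Let $v_0=(0,a)$ and $v_{2d-1}=(0,c)$. For the other indices, let $v_t$ be the common point of $\lambda_t$ and $\lambda_{t+1}$. At stage $t$, the path runs straight from $2dv_{t-1}+(t-1)\mathbf 1$ to $2dv_t+(t-1)\mathbf 1$. If $t<2d-1$, it then raises each coordinate by one, in turn.

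Compatible routes give vertex-disjoint paths. To see this, write a vertex as $2dv+o$ with $o\in\{0,\dots,2d-1\}^d$. Let $t-1$ be the most frequent entry of $o$, taking the smaller in a tie. Since $d\ge3$, we have $v\in\lambda_t$ for any route whose path visits this vertex. Two such routes have parallel $t$-th lines with a common point, so those lines coincide.

Dilate the paths by a factor of three and subdivide them into unit edges. We call the results *wires*. Wires of compatible routes are at $\ell_\infty$-distance at least three. A wire runs inside $[0,6dR]^d$ from

$$\mathrm{in}(a)=6d\,(0,a)\qquad\text{to}\qquad\mathrm{out}(c)=6d\,(0,c)+(6d-6)\mathbf 1.$$

Let $\mathcal N_w$ be the closed set of points within $\ell_\infty$-distance $3/4$ of a vertex of the wire of route $w$. These sets are disjoint for compatible routes.

### C.2. From Wires to Vector Fields

**Lemma C.2.** *There are smooth maps $\Phi^0,G_w:\mathbb R^d\to\mathbb R^d$, with $C^2$ norms $O(1)$ and with $G_w$ supported in $\mathcal N_w$, such that for every $F\in\mathcal F$ the map $\Phi^F=\Phi^0+\sum_{w\in F}G_w$ satisfies:*

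*(a) $\|\Phi^F(\xi)\|_\infty\le1$ for all $\xi$;*

*(b) $\|\Phi^F(\xi)\|_\infty\ge1/2$ whenever $\|\xi-\mathrm{in}(a(F))\|_\infty\ge1$;*

*(c) $\Phi^F_j(\xi)=-\mathrm{sign}(\xi_j)$ whenever $|\xi_j|\ge7dR$.*

*Proof.* Define a base flow on $\mathbb Z^d$ by sending one unit from $\mathrm{out}(c)$ to $\mathrm{in}(c)$ along a shortest path, for each $c\ne0$. Given a set of compatible routes, add one unit along each of its wires. All edge flows are $O(1)$.

The *charge* of a vertex is its inflow minus its outflow, plus one at the origin. For $F\in\mathcal F$, only $\mathrm{in}(a(F))$ has nonzero charge.

Tile $\mathbb R^d$ by unit cubes centered at lattice points, and let $\Sigma$ be the unit sphere of $\ell_\infty$. Start from the field

$$\Psi_j(\xi)=-\max\{-1,\min\{1,2\xi_j\}\}.$$

It maps into $\Sigma$ outside the interior of the origin's cube. Its degree is $(-1)^d$ on the boundary of that cube and $0$ on the boundary of every other cube.

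Consider a facet crossed by a net flow $f\ne0$. In its relative interior, replace $\Psi$ by its connected sum with a map between $(d-1)$-spheres of degree $\pm f$. Choose the sign so that the boundary degree of the receiving cube changes by $(-1)^df$. The other cube induces the opposite orientation on the facet, so its degree changes by the opposite amount. After all these changes, the boundary degree of each cube is $(-1)^d$ times its charge.

Keep $\Psi$ on cubes with no altered facet. By Hopf's theorem, a degree-zero map from the boundary of a cube to $\Sigma$ extends to a continuous map of the cube into $\Sigma$. Use such an extension on each altered cube of charge zero. On the other altered cubes, extend continuously into the unit ball.

Make every choice depend only on the local flows and the local restriction of $\Psi$, up to translation. Only finitely many cases arise, so all the resulting fields share a modulus of continuity that depends only on $d$. Adding a wire changes the field only on that wire's cubes, and the change does not depend on the other wires.

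Finally, convolve with one fixed smooth probability kernel. Take its radius to be at most $1/4$, and small enough that values move by at most $1/2$. Let $\Phi^0$ be the result for the base flow, and let $G_w$ be the change caused by $w$. All the claims follow. ∎

### C.3. From Vector Fields to Economies

Set

$$B=8d,\qquad M=dB^2+1,\qquad\theta=\frac1{32\cdot7dR}.$$

A bundle consists of goods $x\in[0,B]^d$ and money $x_0\in[0,3dM]$. Let $\eta>0$ be a small constant depending only on $d$. For each $j\in[d]$ there are two buyers and one seller.

**Buyers.** Both buyers of type $j$ own $M$ units of money and the goods $\bar x=(B-1)\mathbf 1-2d\,\mathbf e_j$. Write

$$q=B\mathbf 1-x,\qquad\varphi_0=x_0-\tfrac12\|q\|_2^2,\qquad\sigma=x_0-M+q\cdot(x-\bar x).$$

The gradient of $\varphi_0$ in $(x,x_0)$ is $(q,1)$. Every interior best response for $\varphi_0$ therefore has $\sigma=0$. We perturb $\varphi_0$ without changing its values on this surface.

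Fix a smooth function $\chi$ supported in $[-2,2]$ with $\chi(t)=t$ on $[-1,1]$. Fix a smooth function $\beta$ supported in $[1/2,3/2]^d$ and equal to $1$ on $[3/4,5/4]^d$. A buyer has utility $-e^{-\varphi}$, where

$$\varphi=\varphi_0-\eta\theta^2\,\beta(q)\,\chi(\sigma/\theta)\,f\big((q-\mathbf 1)/\theta\big).\tag{6}$$

The *public* buyer of type $j$ uses $f=\Phi^0_j$. The *private* buyer uses $f=\sum_{w\in F}(G_w)_j$. Only the private buyers depend on $F$.

The perturbation in (6) has $C^2$ norm $O(\eta)$. It is supported in the interior of the consumption set, where $q\ge\frac12\mathbf 1$. At $\eta=0$, the Hessian of $-e^{-\varphi}$ in direction $(h,h_0)$ is

$$-e^{-\varphi_0}\big(\|h\|_2^2+(h_0+q\cdot h)^2\big),$$

which is uniformly negative definite. For small $\eta$, all buyers' utilities are thus strictly increasing and uniformly strongly concave.

**Sellers.** Seller $j$ owns $7d$ units of good $j$, plus $\eta^2\theta$ units of every good and of money. Her utility is $\min\{x_0,\Gamma(7d-x_j)\}$.

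To define $\Gamma$, let $\Gamma_0(s)=3s-s^2/(2d)$ and $s_\pm=4d\pm d/16$. On $[s_-,s_+]$, set $\Gamma=\Gamma_0$. Below $s_-$, use the tangent to $\Gamma_0$ at $s_-$. Above $s_+$, set $\Gamma(s)=\Gamma_0(s)-(s-s_+)$. Then $\Gamma$ is concave, with slope at most $-15/16$.

Rescaling the commodities and the utilities by factors that depend only on $d$ gives a class of 1-Lipschitz utilities satisfying Assumption 2.1. It has $|\mathcal U|\le3d|\mathcal F|$, so $\ln|\mathcal U|=O(m\ln(2m))$. We continue in the unscaled units.

**Lemma C.3 (Prices Identify the Idle Input).** *For small enough $\eta$, there is $c>0$ depending only on $d$ with the following property. In economy $F$, an admissible pair with gap below $c\theta^2$ gives money a positive price. After that price is normalized to one, the prices $p$ of the goods satisfy*

$$\|(p-\mathbf 1)/\theta-\mathrm{in}(a(F))\|_\infty<1.$$

*Proof.* **Step 1: the economy at $\eta=0$.** Let money have price one. If the cap on her money is ignored, a buyer uniquely demands $x_j=(B-p_j)^+$ and keeps the rest of her budget as money. This remainder is positive because $M>dB^2$. The buyers' total net demand for good $j$ is

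$$Y(p_j)=2d\,(3-\min\{p_j,B\}).$$

Let $s(p_j)\in(0,6d)$ be the unique solution of $p_js=\Gamma(s)$. It is continuous in $p_j\ge0$. Seller $j$ attains her maximal utility $p_js(p_j)$ by selling $s(p_j)$.

Put $Z^0(p_j)=Y(p_j)-s(p_j)$. For $p_j\le B$ we have $p_jY=\Gamma_0(Y)$, so $Z^0$ has the sign of $\Gamma_0(Y)-\Gamma(Y)$. For $p_j>B$ it is negative. Hence

$$Z^0(p_j)\ \begin{cases}>0,&p_j<31/32,\\=0,&|p_j-1|\le1/32,\\<0,&p_j>33/32.\end{cases}\tag{7}$$

**Step 2: localization.** We claim that for small $\eta$, uniformly in $r$ and $F$, a gap of at most $\eta$ forces a positive price of money and $p\in Q=[15/16,17/16]^d$.

Otherwise, take counterexamples with $\eta\to0$ and pass to a limit of the allocations and the simplex prices. The utilities converge uniformly. The buyers' endowments are fixed and positive, so their limit bundles are best responses for $\varphi_0$.

The limit price of money is positive, since otherwise each buyer would hold $3dM$, more than the total supply. Normalize it to one. Feasibility also makes the money caps slack, so by concavity the buyers behave as in Step 1. By continuity, seller $j$ has limit utility at least $p_js(p_j)$. She therefore sells at most $s(p_j)$ and holds at least $p_js(p_j)$ units of money.

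Feasibility for the goods gives $Z^0(p_j)\le0$ for all $j$, so $p_j\ge31/32$. Feasibility for money gives $\sum_jp_jZ^0(p_j)\ge0$. Thus every $Z^0(p_j)$ vanishes. By (7), the limit lies in the interior of $Q$, a contradiction.

**Step 3: excess demand on $Q$.** Fix $p\in Q$ and put $\xi=(p-\mathbf 1)/\theta$. A buyer of type $j$ exhausts her budget. On her budget plane, substitute $q=p+\theta\zeta$. Up to an additive constant, $\varphi/\theta^2$ becomes

$$-\tfrac12\|\zeta\|_2^2-\eta\,\beta(q)\,\chi\big(\zeta\cdot(2d\,\mathbf e_j+\mathbf 1-q)\big)\,f(\xi+\zeta).$$

Comparison with $\zeta=0$ shows that the maximizer is $O(\sqrt\eta)$. It is thus interior, and near it $\beta=1$ and $\chi$ is the identity. The first-order condition gives $\zeta=O(\eta)$, and then

$$\zeta=-\eta f(\xi)\,(2d\,\mathbf e_j+\mathbf 1-p)+O(\eta^2).$$

Her demand for goods is $B\mathbf 1-p-\theta\zeta$.

Seller $j$ demands only good $j$ and money. Her extra endowment changes her net demand by $O(\eta^2\theta)$. Summing over all agents, the excess demand for good $j$ is

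$$Z_j(p)=Z^0(p_j)+\eta\theta\Big(2d\,\Phi_j^F(\xi)+(1-p_j)\sum_{k=1}^d\Phi_k^F(\xi)+O(\eta)\Big).\tag{8}$$

By Lemma C.2(a), the last two terms in the bracket total at most $d/2$ in absolute value when $\eta$ is small.

If $|p_j-1|\ge1/32$ for some $j$, then $|\xi_j|\ge7dR$. By (7) and Lemma C.2(c), the two leading terms of (8) do not have opposite signs, so $|Z_j(p)|\ge\eta\theta$. Otherwise every $Z^0(p_j)$ vanishes, and Lemma C.2(b) applies. In both cases,

$$\|\xi-\mathrm{in}(a(F))\|_\infty\ge1\quad\Longrightarrow\quad\|Z(p)\|_\infty\ge\eta\theta.\tag{9}$$

**Step 4: a small gap forces a small excess demand.** Fix $\eta$, and let the gap be $\varepsilon\le\eta$, so that $p\in Q$. By strong concavity, each buyer's bundle is within $O(\sqrt\varepsilon)$ of her demand. Each seller's bundle is at least her demand minus $2\varepsilon$ in every coordinate.

By feasibility, the excess demand for every good and for money is at most $O(\sqrt\varepsilon)$. The value of the excess demand vector is zero and all prices are close to one, so $\|Z(p)\|_\infty=O(\sqrt\varepsilon)$. If $\varepsilon<c\theta^2$ for a small enough $c$, the claim follows from (9). ∎

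### C.4. Every Rule Has a Clash

Call $F,F'\in\mathcal F$ *adjacent* if $a(F)\ne a(F')$ and $F'$ arises from $F$ by replacing one route $w$ with a route $w'$.

**Lemma C.4 (Added Wires Are Invisible).** *Let $F,F'$ be adjacent. Let $(x,x_0)$ be a best response of a private buyer in economy $F$, at any price. If $(q-\mathbf 1)/\theta\notin\mathcal N_w$, this bundle has the same utility in $F$ and $F'$.*

*Proof.* Suppose the utilities differ. By (6), the bundle is interior, $\sigma\ne0$, and $(q-\mathbf 1)/\theta\in\mathcal N_{w'}$. The set $\mathcal N_{w'}$ is disjoint from the sets of all routes in $F\setminus\{w\}$. Hence in economy $F$ we have $\varphi=\varphi_0$ near the bundle.

Optimality then forces the prices to be proportional to $(q,1)$ and the budget to be exhausted. This says $\sigma=0$, a contradiction. ∎

Fix a rule $T$ of size $m$, and choose an ordered adjacent pair $(F,F')$ uniformly. For given $F$ and $w\in F$, the neighbors that replace $w$ correspond to routes from $a(F)$ to the output of $w$ that are compatible with $F\setminus\{w\}$. By Lemma C.1, there are between $R^{d-1}/2$ and $R^{d-1}$ of them. Given $F$, each of its routes is therefore the replaced one with probability at most $2/(n-1)$.

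The rule lists at most $dm$ bundles of private buyers for $F$. For each of them, $(q-\mathbf 1)/\theta$ lies in $\mathcal N_w$ for at most one $w\in F$. By Lemma C.4, the two profiles disagree on the list of $F$ with probability at most $2dm/(n-1)$. Adjacency is symmetric, so the same bound holds for the list of $F'$. Since $4dm<n-1$, some adjacent pair agrees on both lists.

For this pair, $\mathrm{in}(a(F))$ and $\mathrm{in}(a(F'))$ are at distance at least $6d$. By Lemma C.3, no admissible pair has gap below $c\theta^2$ in both economies. Finally,

$$\theta^2=\Theta(r^{-2})=\Theta(m^{-2/(L-2)}),$$

and Lemma 4.4 completes the proof of Theorem 4.3. ∎
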